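# Sample Complexity of Stochastic Convex Optimization with Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Complexity bounds in stochastic convex optimization have two terms, one caused by noise and one inherited from deterministic optimization. When every loss is convex, a learner who sees the sampled losses in full can replace the second term by logarithmic factors. Foster et al. (2019) asked whether convexity of the individual losses can be dropped from this result. We prove that it cannot. Suppose that only the population risk is convex and that it has a minimizer of norm at most $R$. Then at every positive noise level, and in sufficiently high dimension, every estimator based on $n$ samples has worst-case excess risk $\Omega(LR^2/n^2)$ on $L$-smooth problems and $\Omega(GR/\sqrt n)$ on $G$-Lipschitz problems. Analogous bounds hold for gradient norms and under strong convexity. One-pass stochastic gradient methods are therefore minimax optimal, even against unlimited computation. If every loss is smooth, the lower bound persists up to logarithmic factors, and we give an algorithm showing that a logarithmic improvement is then possible.

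## 1 Introduction

The subject of this paper is the problem

$$
\min_{x\in\mathbb R^d}\ \big\{F(x):=\mathbb E_{z\sim\mathcal D}\,f(x,z)\big\},\tag{1}
$$

in which the risk $F$ is convex but the losses $f(\cdot,z)$ need not be. The sample gradients have variance at most $\sigma^2$ at each point, and $F$ has a minimizer of norm at most $R$. We receive complete descriptions of $n$ independent losses and may process them in any way. We ask how large $n$ must be if the guarantee is to hold in every dimension.

### 1.1 Two ways of using a sample

A *one-pass method* takes one gradient from each loss and then discards it. Stochastic gradient descent reaches excess risk $\epsilon$ on a $G$-Lipschitz risk with $O((G^2+\sigma^2)R^2/\epsilon^2)$ samples (Nemirovski and Yudin, 1983). On an $L$-smooth risk, the accelerated method of Lan (2012) needs

$$
O\Big(\sqrt{LR^2/\epsilon}+\sigma^2R^2/\epsilon^2\Big)\tag{2}
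$$

samples. There are similar results under strong convexity (Ghadimi and Lan, 2013) and for small gradients (Allen-Zhu, 2018a; Foster et al., 2019). None of them needs convex losses. Convex averages of nonconvex losses arise, for example, in principal component analysis (Garber and Hazan, 2015), and have their own algorithmic literature (Shalev-Shwartz, 2016; Allen-Zhu, 2018b).

A *statistical estimator* may instead inspect each loss everywhere. It must still pay the second term of (2). The lower bounds for the first term, however, count oracle queries and do not apply to it. Indeed, when $\sigma=0$, a single sample determines $F$ up to an additive constant.

### 1.2 The question of individual convexity

Foster et al. (2019) showed that the two models can differ exponentially. Finding a point with $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ takes $\tilde\Theta(\sqrt{LR/\epsilon}+\sigma^2/\epsilon^2)$ stochastic gradient queries. In contrast, recursively regularized empirical risk minimization needs only $O((1+\sigma^2/\epsilon^2)\log^3(LR/\epsilon))$ samples.

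Their model allows nonconvex losses, but this sample bound assumes that every loss is convex. In a footnote to their section on sample complexity, they ask whether the assumption can be removed. The question is sharpest when $\sigma\le\epsilon$. The known upper bound for nonconvex losses is then polynomial in $LR/\epsilon$, while the known lower bound is a constant.

### 1.3 The search for statistical lower bounds

Earlier negative results concern particular learning rules. Empirical risk minimization can fail in high dimension even for convex losses (Shalev-Shwartz et al., 2009; Feldman, 2016). When only the risk is convex, it can fail for every regularizer (Sekhari et al., 2021). These results leave room for a different estimator to beat (2).

Lower bounds for adaptive data analysis (Hardt and Ullman, 2014; Steinke and Ullman, 2015) limit all ways of reusing a sample, but their adversary knows the distribution and keeps its future queries secret. Elder (2016), who uses error-correcting codes to keep a posterior uncertain, and Nissim et al. (2023) study the difficulty of removing this informational advantage. We face a related difficulty. Each loss must approximate $\nabla F$ at every fixed point, including the minimizer, and yet the complete loss must not reveal where the minimizer is.

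### 1.4 Contributions

We answer the question of Foster et al. (2019) in the negative, for all estimators. Our main tool turns the classical hard functions of first-order optimization into statistical problems with arbitrarily small noise. On these problems, $n$ complete losses reveal no more of the hard function than $O(n)$ gradient queries would. Table 1 lists the consequences.

**Table 1.** Dimension-free sample complexity for $\sigma>0$ and small $\epsilon$, with constants omitted. Here $\kappa=L/\mu$ exceeds a universal constant. All lower bounds apply to every estimator.

| Risk | Criterion | Classical lower bound | New lower bound | One-pass upper bound |
|---|---|---|---|---|
| $L$-smooth | excess risk | $\frac{\sigma^2R^2}{\epsilon^2}$ | $\sqrt{\frac{LR^2}{\epsilon}}+\frac{\sigma^2R^2}{\epsilon^2}$ | matches (Lan, 2012) |
| $L$-smooth | gradient norm | $\frac{\sigma^2}{\epsilon^2}$ | $\sqrt{\frac{LR}{\epsilon}}+\frac{\sigma^2}{\epsilon^2}$ | matches up to logarithms (Foster et al., 2019) |
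| $L$-smooth, $\mu$-strongly convex | excess risk | $\frac{\sigma^2}{\mu\epsilon}$ | $\sqrt\kappa\log\frac{\mu R^2}{\epsilon}+\frac{\sigma^2}{\mu\epsilon}$ | matches, with $LR^2$ in the logarithm (Ghadimi and Lan, 2013) |
| $G$-Lipschitz, $\sigma\le G$ | excess risk | $\frac{\sigma^2R^2}{\epsilon^2}$ | $\frac{G^2R^2}{\epsilon^2}$ | matches (stochastic gradient descent) |

The phenomenon does not depend on irregular losses. If every loss is $L$-smooth and $\sigma\le LR\,n^{-3/2-\eta}$ for a fixed $\eta>0$, we show that the minimax excess risk is

$$
\Theta\Big(\frac{LR^2}{n^2\log^2(LR/\sigma)}\Big).
$$

The upper bound comes from a new accelerated method that extracts logarithmically many steps from each pair of samples.

## 2 Preliminaries

### 2.1 Basic notation and definitions

Vectors and tensors carry the Euclidean norm, and derivatives carry the operator norm. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

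**Assumption 1.** The risk $F$ is convex and has a minimizer $x^\star$ with $\|x^\star\|\le R$.

**Assumption 2.** The losses are differentiable, and for all $x\in\mathbb R^d$,
$$\mathbb E\nabla f(x,z)=\nabla F(x),\qquad \mathbb E\|\nabla f(x,z)-\nabla F(x)\|^2\le\sigma^2 .$$

**Definition 1.** An *estimator* is any measurable, possibly randomized, map from the sample $z_1,\dots,z_n$ to a point $\hat x\in\mathbb R^d$. It knows $f$ and all problem parameters, but not $\mathcal D$. For a class of problems satisfying Assumptions 1 and 2, put

$$
\mathrm{Risk}_f(n)=\sup_{d,f}\inf_{\hat x}\sup_{\mathcal D}\mathbb E\big[F(\hat x)-F(x^\star)\big],\qquad
\mathrm{Risk}_g(n)=\sup_{d,f}\inf_{\hat x}\sup_{\mathcal D}\mathbb E\|\nabla F(\hat x)\|.
$$

### 2.2 Chains

We use a local version of the robust zero-chains of Woodworth and Srebro (2016) and Carmon et al. (2020). For $a\in\mathbb R^T$ we set $a_0=1$ and $a_{T+1}=0$.

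**Definition 2.** Let $0<\tau\le1\le K$. A convex $C^3$ function $g:\mathbb R^T\to[0,\infty)$ is a *$(\tau,K)$-chain* if:

1. $g(0)\le1$, and on the ball of radius $3$ we have $\|\nabla g\|\le1$ and $\|D^2g\|,\|D^3g\|\le K$;
2. $\partial_kg(a)=0$ whenever $k\ge2$ and $|a_{k-1}|,|a_k|,|a_{k+1}|\le\tau$.

The chain is *tame* if, in addition, $\|\nabla^2g\|\le1$ and $|\partial_kg(a)|\le|a_{k-1}|+|a_k|+|a_{k+1}|$ for all $k$ and $a$.

### 2.3 Erasures

The directions of the chain will be hidden in a binary string. Fix an even integer $m\ge2$ and $p\in(0,1)$, and put $N=4m^T$. Choose unit vectors $\phi_+,\phi_-\in\mathbb R^2$ with inner product $e^{-1/N}$. For $s\in\{+,-\}^N$ and $0\le k\le T$, define

$$
w=\bigotimes_{i=1}^N\phi_{s_i}\in V:=(\mathbb R^2)^{\otimes N},\qquad u_k=u_k(s)=w^{\otimes2m^k}\in H_k:=V^{\otimes2m^k}.
$$

These are unit vectors. Writing $d_H$ for Hamming distance, we have

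$$
\langle u_k(s),u_k(s')\rangle=\exp\big(-2m^kd_H(s,s')/N\big).\tag{3}
$$

The parameter space is $X=H_1\oplus\dots\oplus H_T$. Let $U:\mathbb R^T\to X$ be the isometry $Ua=(a_1u_1,\dots,a_Tu_T)$, and let $P=UU^\top$.

An *observation* $z$ is a copy of $s$ in which each coordinate is erased independently with probability $p$. Let $\pi_i$ be the identity on $\mathbb R^2$ if coordinate $i$ is erased, and $\pi_i=\phi_{s_i}\phi_{s_i}^\top$ otherwise. Define the orthogonal projections

$$
\Pi_z=\bigotimes_{i=1}^N\pi_i,\qquad P_z=\bigoplus_{k=1}^T\Pi_z^{\otimes2m^k}.
$$

Finally, let $\hat u_z=u_0(s^z)$, where $s^z$ is obtained from $z$ by writing $+$ in every erased position. Both $P_z$ and $\hat u_z$ are functions of $z$ alone.

**Lemma 1.**

1. For every $s$ and every fixed $x\in X$,
$$\mathbb E\|(P_z-P)x\|^2\le p\|x\|^2,\qquad \mathbb E\|\hat u_z-u_0\|^2\le4p .$$
2. Let $s$ be uniform, and let $\hat x\in X$ be computed from $n$ independent observations, with $\|\hat x\|\le2$. Then for $1\le k\le T$,
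$$\mathbb E\langle\hat x_k,u_k\rangle^2\le4\exp(-p^nm^k/2).$$

Thus one observation can *extract* the $u_k$-component of any fixed vector, for all $k$ at once. On the other hand, *producing* a vector correlated with $u_k$ requires roughly $k\log m/\log(1/p)$ observations.

## 3 Construction

Fix a $(\tau,K)$-chain $g$. Near the origin, the risk will be $g(U^\top x)$. A loss first applies $P_z$, which brings a fixed point close to the range of $U$. It then reads off the coordinates of that point, using identities that hold among the tensor powers of every unit vector. The second step needs no knowledge of $s$.

**The decoder.** Let $(x_0,x)\in H_0\oplus X$, put $x_{T+1}=0$, and write $y_k=(x_{k-1},x_k,x_{k+1})$ for $1\le k\le T$. Reshape $x_k$ and $x_{k+1}$ as matrices $Q_k$ and $Y_k$ whose rows are indexed by their first $m^k$ tensor factors. Then $Q_k$ is square. For $y_k\ne0$, define

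$$
\ell_k(y_k)=\frac{\langle x_{k-1}^{\otimes m},x_k\rangle+\operatorname{tr}(Q_k^3)\,\|x_k\|^{m-2}+\langle Q_k,Y_kY_k^\top\rangle\,\|x_{k+1}\|^{m-2}}{\|x_{k-1}\|^m+\|x_k\|^m+\|x_{k+1}\|^m}.\tag{4}
$$

At $(x_0,x)=(u_0,Ua)$, the numerator is $a_k(a_{k-1}^m+a_k^m+a_{k+1}^m)$. Since $m$ is even, $\ell_k=a_k$ there.

Fix a smooth function $\zeta:[0,\infty)\to[0,1]$ that vanishes on $[0,1/2]$ and equals $1$ on $[1,\infty)$. Put

$$
\lambda_k=\zeta(\|y_k\|/\tau)\,\ell_k(y_k),\qquad \Lambda=(\lambda_1,\dots,\lambda_T),\qquad \Phi(x_0,x)=g(\Lambda(x_0,x)),
$$

with $\lambda_k=0$ when $y_k=0$.

**The far field.** We make all functions independent of $s$ outside a ball. Let $\chi(x)=1-\zeta\big((\|x\|-2)_+\big)$, so that $\chi=1$ for $\|x\|\le2$ and $\chi=0$ for $\|x\|\ge3$. Let

$$
\Psi(x)=C_0\,\omega(\|x\|),\qquad \omega(r)=\begin{cases}(r-1)_+^2,&r\le3,\\4r-8,&r\ge3,\end{cases}
$$

where $C_0\ge4$ is a universal constant chosen in Appendix A.3.

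**The losses.** Define

$$
F_s(x)=\chi(x)\,g(U^\top x)+\Psi(x),\qquad f_z(x)=\chi(x)\,\Phi(\hat u_z,P_zx)+\Psi(x).\tag{5}
$$

The mean $\bar F_s=\mathbb Ef_z$ is close to $F_s$ but need not be convex. We remove the discrepancy with a rare *correcting loss*

$$
f_s^*=F_s+(4n-1)(F_s-\bar F_s).
$$

The distribution $\mathcal D_s$ returns an observation $z$, with loss $f_z$, with probability $1-\frac1{4n}$. Otherwise it returns a symbol $(*,s)$, with loss $f_s^*$. Its risk is exactly $F_s$. The sample space is finite, and the map from samples to losses does not depend on the unknown string.

## 4 Analysis

We first analyze the construction for a general chain, and then specialize it. All proofs are in Appendix A.

### 4.1 One-chain analysis

**Theorem 2.** Let $g$ be a $(\tau,K)$-chain on $\mathbb R^T$, let $n\ge1$, and let $\sigma\in(0,1]$. Consider either of the choices

$$
\text{(a)}\ \ k_0=8n,\qquad\qquad\text{(b)}\ \ k_0=\Big\lceil Cn\log\frac{2nKT}{\sigma\tau}\Big\rceil .
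$$

In each case there are $m$ and $p$ for which the following hold.

1. Every $\mathcal D_s$ satisfies Assumption 2. Its risk $F_s$ is convex and $C$-Lipschitz, and is $C$-smooth if $g$ is tame.
2. For every estimator there is a string $s$ such that, with probability at least $1/2$ over $n$ samples from $\mathcal D_s$,
$$
\|\hat x\|>2\qquad\text{or}\qquad\sum_{k>k_0}\langle\hat x_k,u_k\rangle^2\le\tau^2.\tag{6}
$$
3. In case (b), every loss is $C$-Lipschitz, and every loss is $C$-smooth if $g$ is tame.

### 4.2 Complexity analysis

Case (a) gives lower bounds that do not depend on the noise level.

**Theorem 3 (Arbitrary losses).** Under Assumptions 1 and 2, the following hold for every $n\ge1$ and every $\sigma>0$.

1. For $L$-smooth risks,
$$\mathrm{Risk}_f(n)\ge\frac{cLR^2}{n^2},\qquad \mathrm{Risk}_g(n)\ge\frac{cLR}{n^2}.$$
2. For $L$-smooth, $\mu$-strongly convex risks with $\kappa=L/\mu\ge C$,
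$$\mathrm{Risk}_f(n)\ge c\mu R^2e^{-Cn/\sqrt\kappa},\qquad \mathrm{Risk}_g(n)\ge c\mu Re^{-Cn/\sqrt\kappa}.$$
3. For $G$-Lipschitz risks,
$$\mathrm{Risk}_f(n)\ge\frac{cGR}{\sqrt n}.$$

Together with the classical two-point bound recalled in Appendix B, this gives Table 1. In particular, when $0<\sigma\le\epsilon$, making the gradient smaller than $\epsilon$ takes $\Omega(\sqrt{LR/\epsilon})$ samples. With convex losses, $O(\log^3(LR/\epsilon))$ samples suffice.

Case (b) covers losses that are as regular as the risk.

**Theorem 4 (Regular losses).** Part 1 of Theorem 3 remains true when every loss is required to be $L$-smooth, with $n$ on the right-hand sides replaced by $n\log\big(2n(1+LR/\sigma)\big)$. Part 3 remains true when every loss is required to be $G$-Lipschitz, with $n$ replaced by $n\log\big(2n(1+G/\sigma)\big)$.

**Remark 1.** A $\rho$-smooth loss becomes convex after adding $\frac\rho2\|x\|^2$. Applying Theorem 4 with $\rho\le L$ in place of $L$ shows that negative curvature of size $\rho$ already forces $\tilde\Omega(\sqrt{\rho R/\epsilon})$ samples for the gradient criterion. The hidden factor is logarithmic in $\rho R/\epsilon$ and $\rho R/\sigma$.

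### 4.3 Better rates for smooth losses

The logarithm in the smooth case of Theorem 4 cannot be removed. To show this, we let one sample predict the next $J$ query points of an accelerated method. A second sample then supplies unbiased gradients at all of them.

Put $\alpha_t=t/(8L)$ and $A_t=\sum_{i\le t}\alpha_i$. Step $t$, with input $q_t$, updates the state $(x_{t-1},v_{t-1})$ by

$$
y_t=\frac{A_{t-1}x_{t-1}+\alpha_tv_{t-1}}{A_t},\qquad v_t=v_{t-1}-\alpha_tq_t,\qquad x_t=\frac{A_{t-1}x_{t-1}+\alpha_tv_t}{A_t}.\tag{7}
$$

In this subsection and in Appendix A.5, subscripts denote iterations.

> **Algorithm 1 (Rehearsed acceleration)**
>
> **Input:** samples $z_1,\dots,z_n$ and a block length $J$. Set $x_0=v_0=0$.
>
> **For** $j=1,\dots,\lfloor n/2\rfloor$:
>
> 1. On a copy of the current state, run the next $J$ steps with $q_t=\nabla f(y_t,z_{2j-1})$. Record the query points as $\tilde y_t$ and discard the copy.
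> 2. On the current state, run the same $J$ steps with $q_t=\nabla f(\tilde y_t,z_{2j})$.
>
> **Output:** $x_S$, where $S=J\lfloor n/2\rfloor$.

**Theorem 5.** Suppose that Assumptions 1 and 2 hold, every loss is $L$-smooth, and $n\ge2$. Then Algorithm 1 satisfies

$$
\mathbb EF(x_S)-F(x^\star)\le\frac{8LR^2}{S^2}+\frac{17\cdot4^JS\sigma^2}{L}.\tag{8}
$$

Consequently, with $\Gamma=LR/(\sigma n^{3/2})$,

$$
\mathrm{Risk}_f(n)\le C\Big(\frac{\sigma R}{\sqrt n}+\frac{LR^2}{n^2\log^2(2+\Gamma)}\Big).\tag{9}
$$

If $\Gamma\ge n^\eta$ for a fixed $\eta>0$, then the second term of (9) dominates up to a constant. Moreover, the logarithms in (9) and in Theorem 4 are both of order $\log(LR/\sigma)$. This gives the rate stated in Section 1.4, with constants depending only on $\eta$. If $n^{-2}\le\Gamma\le1$, then (9) and Appendix B give the rate $\Theta(\sigma R/\sqrt n)$.

## 5 Conclusion

When only the risk is convex, the optimization term in the rates of stochastic gradient methods is a statistical cost. It is present at every positive noise level, and no amount of computation or sample reuse removes it. Smoothness of the individual losses reduces it by logarithmic factors only.

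Two questions remain. Our instances have dimension at least doubly exponential in $n$, and we do not know whether polynomial dimension suffices. For smooth losses, our bounds can also differ by a factor of up to $O(\log^2 n)$ in the window $1\ll\Gamma\le n^{o(1)}$.

# Appendix

## A Proofs

For a random vector $Z$, we write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

### A.1 Proof of Lemma 1

**Part 1.** Let $W=ww^\top$. The range of $\Pi_z$ contains $w$, so $\Pi_z-W$ and $P_z-P$ are orthogonal projections. By independence of the erasures,

$$
\mathbb E\Pi_z=\bigotimes_{i=1}^N\big(\phi_{s_i}\phi_{s_i}^\top+p(I-\phi_{s_i}\phi_{s_i}^\top)\big).
$$

This operator fixes $w$ and has eigenvalues at most $p$ on $w^\perp$. Hence $\mathbb E(\Pi_z-W)\preceq p(I-W)$. For every $r\ge1$, telescoping gives

$$
\Pi_z^{\otimes r}-W^{\otimes r}=\sum_{j=1}^rW^{\otimes(j-1)}\otimes(\Pi_z-W)\otimes\Pi_z^{\otimes(r-j)}\preceq\sum_{j=1}^rW^{\otimes(j-1)}\otimes(\Pi_z-W)\otimes I^{\otimes(r-j)}.
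$$

The expectation of the right-hand side is at most

$$
p\sum_{j=1}^rW^{\otimes(j-1)}\otimes(I-W)\otimes I^{\otimes(r-j)}=p(I-W^{\otimes r}).
$$

Applying this in each block yields $\mathbb E(P_z-P)\preceq pI$. Therefore

$$\mathbb E\|(P_z-P)x\|^2=\langle x,\mathbb E(P_z-P)x\rangle\le p\|x\|^2 .$$

By (3), $\|\hat u_z-u_0\|^2\le4d_H(s,s^z)/N$, and $\mathbb E\,d_H(s,s^z)\le pN$.

**Part 2.** Let $\Sigma$ be the conditional expectation of $u_ku_k^\top$ given the observations. Let $s'$ be a conditionally independent copy of $s$. Coordinate $i$ of $s$ and $s'$ can differ only if it is erased in all $n$ observations, and in that case it differs with probability $1/2$. The events $\{s_i\ne s_i'\}$ are thus independent, each with probability $p^n/2$. By (3), the Frobenius norm of $\Sigma$ satisfies

$$
\mathbb E\|\Sigma\|_F^2=\mathbb E\langle u_k(s),u_k(s')\rangle^2=\Big(1-\frac{p^n}2\big(1-e^{-4m^k/N}\big)\Big)^N\le\exp(-p^nm^k).
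$$

The last step uses $4m^k/N\le1$ and $1-e^{-t}\ge t/2$ on $[0,1]$. Finally,

$$\mathbb E\langle\hat x_k,u_k\rangle^2=\mathbb E\langle\hat x_k,\Sigma\hat x_k\rangle\le4\,\mathbb E\|\Sigma\|_F\le4\exp(-p^nm^k/2).\qquad\square$$

### A.2 Preparation for the one-chain analysis

The first lemma collects the properties of the decoder. Its constants do not depend on the dimension.

**Lemma 6.** The function $\Phi$ is $C^3$ and has the following properties.

1. $\Phi(u_0,Ua)=g(a)$ for every $s$ and $a$.
2. On the convex set $\{(x_0,x):\|x\|\le3\}$, we have $0\le\Phi\le4$ and
$$\|D^j\Phi\|\le M:=CKm^3/\tau^2\qquad(j=1,2,3).$$
3. If $m=2$, $\|x_0\|=1$ and $\|x\|\le3$, then $\|D\Phi\|\le C$. If $g$ is also tame, then $\|D^2\Phi\|\le C$.

*Proof.* **Part 1.** At $(u_0,Ua)$ we have $\lambda_k=\zeta_ka_k$ for some $\zeta_k\in[0,1]$. If $\zeta_k<1$, then $a_{k-1}^2+a_k^2+a_{k+1}^2<\tau^2$. This forces $k\ge2$, because $a_0=1$.

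Along the segment from $a$ to $(\zeta_ka_k)_k$, no coordinate increases in absolute value. So $\partial_kg$ vanishes on this segment for every coordinate $k$ that moves. Hence $g$ takes the same value at both ends.

**Part 2.** The Frobenius norm is submultiplicative and $m$ is even. Each of the three terms in the numerator of (4) therefore comes from an $(m+1)$-linear form that is bounded by the product of the norms of its arguments. In particular,

$$
|\lambda_k|\le|\ell_k|\le\|x_k\|.\tag{10}
$$

Consider a point at which the largest of the three block norms in $y_k$ is $1$. The $j$th derivatives of the numerator and the denominator have norm at most $3(m+1)^j$ there, and the denominator is at least $1$. The quotient rule gives $\|D^j\ell_k\|\le Cm^j$ for $j\le3$. Since $\ell_k$ is positively homogeneous of degree one,

$$\|D^j\ell_k(y_k)\|\le Cm^j\|y_k\|^{1-j}\qquad(y_k\neq0).$$

The $j$th derivative of $\zeta(\|y_k\|/\tau)$ has norm at most $C\|y_k\|^{-j}$. Thus $\lambda_k$ is smooth, vanishes when $\|y_k\|\le\tau/2$, and otherwise satisfies

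$$
\|D^j\lambda_k\|\le Cm^j\|y_k\|^{1-j}\qquad(j=1,2,3).\tag{11}
$$

Each block belongs to at most three triples $y_k$. Squaring (11) and summing over $k$ therefore gives $\|D^j\Lambda\|\le Cm^j\tau^{1-j}$. By (10), $\|\Lambda\|\le\|x\|\le3$. Part 2 now follows from Definition 2 and the chain rule.

**Part 3.** For $m=2$ we have $\|D\Lambda\|\le C$, which bounds $D\Phi$. For a direction $e$, let $e_{(k)}$ be its restriction to the $k$th triple. Then

$$
D^2\Phi[e,e]=\nabla^2g(\Lambda)[D\Lambda\,e,D\Lambda\,e]+\sum_{k=1}^T\partial_kg(\Lambda)\,D^2\lambda_k[e_{(k)},e_{(k)}].
$$

If $g$ is tame, the first term is at most $C\|e\|^2$ in absolute value. Tameness, (10) and $\|x_0\|=1$ also give $|\partial_kg(\Lambda)|\le\sqrt3\,\|y_k\|$. By (11), the sum is then at most $C\sum_k\|e_{(k)}\|^2\le3C\|e\|^2$ in absolute value. $\square$

The second lemma shows that a loss is accurate at each fixed point, and that the mean loss is accurate to second order.

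**Lemma 7.** For every $s$ and every $x\in X$,

$$
\|\nabla f_z(x)-\nabla F_s(x)\|_{L^2}\le CM\sqrt p,\qquad\|\nabla^2(\bar F_s-F_s)(x)\|\le CM\sqrt p .
$$

*Proof.* Put $h_z(x)=\Phi(\hat u_z,P_zx)$ and $h(x)=\Phi(u_0,Px)$. By Lemma 6, $h(x)=g(U^\top x)$, so $f_z-F_s=\chi\cdot(h_z-h)$. We may assume $\|x\|\le3$.

Let $\delta_z=\|\hat u_z-u_0\|+\|(P_z-P)x\|$. Lemma 1 gives $\|\delta_z\|_{L^2}\le5\sqrt p$. Hence

$$\|h_z(x)-h(x)\|_{L^2}\le5M\sqrt p .$$

For the gradients,

$$
\nabla h_z(x)-\nabla h(x)=P_z\big(\nabla_x\Phi(\hat u_z,P_zx)-\nabla_x\Phi(u_0,Px)\big)+(P_z-P)\nabla_x\Phi(u_0,Px).
$$

The vector $\nabla_x\Phi(u_0,Px)$ does not depend on $z$, so Lemma 1 applies to it. The difference therefore has $L^2$ norm at most $6M\sqrt p$.

For a fixed unit vector $e$,

$$
\big|e^\top(\nabla^2h_z(x)-\nabla^2h(x))e\big|\le M\delta_z+2M\|(P_z-P)e\|.
$$

Take expectations first and then the supremum over $e$. This gives $\|\nabla^2(\mathbb Eh_z-h)(x)\|\le7M\sqrt p$. The product rule completes the proof, since $\chi$ and its first two derivatives are bounded by universal constants. $\square$

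### A.3 Proof of Theorem 2

**The risk.** Let $h(x)=g(U^\top x)$. On the ball of radius $3$ we have $0\le h\le4$ and $\|\nabla h\|\le1$. In the identity

$$
\nabla^2(\chi h)=\chi\nabla^2h+\nabla\chi\nabla h^\top+\nabla h\nabla\chi^\top+h\nabla^2\chi,
$$

the first term is positive semidefinite. The other terms have norm at most $C$ and vanish outside the annulus $2<\|x\|<3$. The function $\Psi$ is convex, and $\nabla^2\Psi\succeq C_0I$ on this annulus.

For a large enough universal $C_0$, the function $F_s$ thus has a Lipschitz gradient and an almost everywhere positive semidefinite Hessian. It is therefore convex. Since $\Psi$ is $4C_0$-Lipschitz and $2C_0$-smooth, $F_s$ is $C$-Lipschitz, and it is $C$-smooth if $g$ is tame.

**The noise.** We will choose $m$ and $p$ so that

$$
nM\sqrt p\le c\sigma\qquad\text{and}\qquad p^nm^{k_0+1}\ge2\log(16T/\tau^2).\tag{12}
$$

By Lemma 7 and Jensen's inequality, the gradient and Hessian of $f_s^*-F_s$ have norm at most $CnM\sqrt p$. With $c$ small enough, this is at most $\sigma$, and so is $\|\nabla f_z(x)-\nabla F_s(x)\|_{L^2}$. The mean loss is $F_s$, so Assumption 2 holds. This proves part 1.

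**The estimator.** Draw $s$ uniformly. Generate the sample by drawing $n$ observations and then replacing each, independently with probability $\frac1{4n}$, by $(*,s)$. Let $\hat x'$ be the output of the estimator on the unreplaced observations, with the same internal randomness. Then $\hat x=\hat x'$ with probability at least $3/4$.

Apply Lemma 1 to $\hat x'\mathbf 1\{\|\hat x'\|\le2\}$. By Markov's inequality and (12), the probability that $\hat x'$ violates (6) is at most

$$
\frac{4T}{\tau^2}\exp\big(-p^nm^{k_0+1}/2\big)\le\frac14 .
$$

So (6) holds with probability at least $1/2$ on average over $s$, and hence for some $s$. This proves part 2.

**Case (a).** Take $p=m^{-8}$. Then $M\sqrt p=CK/(\tau^2m)$ and $p^nm^{8n+1}=m$. Both conditions in (12) hold for every sufficiently large even $m$.

**Case (b).** Take $m=2$ and $p=(c'\sigma\tau^2/(nK))^2$, with $c'$ a small universal constant. The first condition in (12) holds. The second holds as soon as

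$$k_0\ge n\log_2(1/p)+\log_2\log(16T/\tau^2),$$

which the stated $k_0$ satisfies.

Since $\|\hat u_z\|=1$, Lemma 6 and the product rule give part 3 for the losses $f_z$. It also holds for $f_s^*$, because the gradient and Hessian of $f_s^*-F_s$ have norm at most $\sigma\le1$. $\square$

### A.4 Complexity analysis: proof of Theorems 3 and 4

Let $C_1\ge1$ bound the Lipschitz and smoothness constants in Theorem 2. We work with $R=1$ and rescale at the end of each case.

Outputs with $\|\hat x\|>2$ are always poor. For such a point,

$$F_s(\hat x)-F_s(0)\ge4(\|\hat x\|-1)-1\ge\|\hat x\| .$$

Its excess risk is therefore at least $2$, and by convexity $\|\nabla F_s(\hat x)\|\ge1$. For $\|\hat x\|\le2$ we have $F_s(\hat x)\ge g(U^\top\hat x)$.

**Smooth risks.** We use the quadratic chain of Nesterov (2004), flattened near zero as in Woodworth and Srebro (2016). Choose a smooth even function $\psi$ with $\psi(0)=0$ such that:

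- $0\le\psi''\le1$ and $|\psi'''|\le2/\tau$ everywhere;
- $\psi''=0$ on $[-2\tau,2\tau]$, and $\psi''=1$ outside $[-3\tau,3\tau]$.

Then $|\psi'(t)|\le|t|$, $|\psi'(t)-t|\le3\tau$ and $\psi(t)\ge\frac12(|t|-3\tau)_+^2$. For $b\in(0,1]$, put

$$
g(a)=\frac1{16}\Big(\psi(b-a_1)+\sum_{k=2}^T\psi(a_{k-1}-a_k)\Big).\tag{13}
$$

We have $\|\nabla g(0)\|\le\frac1{16}$, $\|\nabla^2g\|\le\frac14$ and $\|D^3g\|\le1/\tau$. Since $\psi'$ vanishes on $[-2\tau,2\tau]$ and $|\psi'(t)|\le|t|$, the function $g$ is a tame $(\tau,1/\tau)$-chain.

Take $b=T^{-1/2}$ and $\tau=b/(20T)$, and suppose that $T>k_0$. The point $x^\star=U(b,\dots,b)$ has norm $1$, and $F_s(x^\star)=0$. If (6) holds and $\|\hat x\|\le2$, then $a=U^\top\hat x$ has $|a_T|\le\tau$. Jensen's inequality gives

$$
F_s(\hat x)\ge\frac T{16}\,\psi\Big(\frac{b-a_T}T\Big)\ge\frac T{32}\Big(\frac b{2T}\Big)^2=\frac1{128T^2}.
$$

By convexity, $\|\nabla F_s(\hat x)\|\ge F_s(\hat x)/\|\hat x-x^\star\|\ge1/(384T^2)$.

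Apply Theorem 2 with noise level $\sigma_0=\min\{1,\sigma/(LR)\}$, and replace each loss $f$ by $(LR^2/C_1)f(\cdot/R)$. The resulting problems satisfy Assumptions 1 and 2 and have $L$-smooth risks. Hence

$$\mathrm{Risk}_f(n)\ge cLR^2/T^2,\qquad\mathrm{Risk}_g(n)\ge cLR/T^2 .$$

In case (a), take $T=8n+1$. This proves part 1 of Theorem 3.

In case (b), the losses are $L$-smooth. Both $K$ and $1/\tau$ are polynomial in $T$, so $k_0\le Cn\log(2nT/\sigma_0)$. Thus $T=\lceil C'n\log(2n/\sigma_0)\rceil$ exceeds $k_0$ when $C'$ is a large enough universal constant. This proves the smooth part of Theorem 4.

**Lipschitz risks.** With the same $b$ and $\tau$, start from the function of Nemirovski (1994),

$$
g_0(a)=\max_{1\le k\le T}(b-a_k-4\tau k)_+ .
$$

Let $g$ be its convolution with the product of $T$ copies of a fixed smooth density, rescaled to have support in $[-\tau/2,\tau/2]$. Then $g$ is convex, nonnegative and $1$-Lipschitz, with $g(0)\le1$. Its second and third derivatives have norm at most $K=CT^{3/2}/\tau^2$.

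Suppose that $k\ge2$ and $|a_{k-1}|,|a_k|\le\tau$. At every point involved in the convolution at $a$, the affine piece with index $k-1$ exceeds the one with index $k$ by at least $\tau$. Hence $\partial_kg(a)=0$, and $g$ is a $(\tau,K)$-chain.

Moreover, $g(b,\dots,b)=0$, whereas $|a_T|\le\tau$ implies

$$g(a)\ge b-\tfrac32\tau-4\tau T\ge\frac1{2\sqrt T}.$$

Apply Theorem 2 with $\sigma_0=\min\{1,\sigma/G\}$, and replace each loss $f$ by $(GR/C_1)f(\cdot/R)$. This gives $\mathrm{Risk}_f(n)\ge cGR/\sqrt T$ whenever $T>k_0$. The same two choices of $T$ prove part 3 of Theorem 3 and the Lipschitz part of Theorem 4.

**Strongly convex risks.** Assume $\kappa\ge C_1+1$ and put $\gamma=(C_1+1)/\kappa\le1$. Use (13) with $T=16n$ and $b=1/(2\sqrt T)$, and add $\frac\gamma2\|x\|^2$ to every loss. This changes neither the noise nor the information in the sample.

If $\psi(t)$ is replaced by $t^2/2$, the stationarity equations show that the minimizer of $g(a)+\frac\gamma2\|a\|^2$ is

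$$
a_k^\circ=b\,\frac{\cosh\big(\theta(T+\frac12-k)\big)}{\cosh\big(\theta(T+\frac12)\big)},\qquad\text{where }\theta>0\text{ and }\cosh\theta=1+8\gamma .
$$

Here $\theta\le4\sqrt\gamma$ and $be^{-\theta T}\le a_k^\circ\le b$. So $\|a^\circ\|\le1/2$, and the last $8n$ coordinates of $a^\circ$ have norm at least $e^{-\theta T}/\sqrt8$.

The replacement changes $\nabla g$ by at most $\tau\sqrt T$ in norm. By strong convexity, the true minimizer $a^\star$ lies within $\tau\sqrt T/\gamma$ of $a^\circ$. Choose $\tau$ so small that $\|a^\star\|<1$ and the last $8n$ coordinates of $a^\star$ have norm at least $e^{-\theta T}/4+\tau$. Then $x^\star=Ua^\star$ is a stationary point of $F_s+\frac\gamma2\|\cdot\|^2$, and hence its minimizer.

Apply case (a) of Theorem 2 with $\sigma_0=\min\{1,\sigma/(LR)\}$. Either alternative in (6) implies

$$
\|\hat x-x^\star\|\ge\tfrac14e^{-\theta T}\ge\tfrac14e^{-Cn/\sqrt\kappa}.
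$$

Replace each loss $f$ by $\frac{LR^2}{C_1+1}f(\cdot/R)$. The risk becomes $L$-smooth and $\mu$-strongly convex, and distances are multiplied by $R$. Part 2 of Theorem 3 follows from

$$F(x)-F(x^\star)\ge\frac\mu2\|x-x^\star\|^2,\qquad\|\nabla F(x)\|\ge\mu\|x-x^\star\| .\qquad\square$$

### A.5 Complexity analysis: proof of Theorem 5

We have $A_t=t(t+1)/(16L)$, and hence $\alpha_t^2/A_t\le1/(4L)$. The symbols $x_t,y_t,v_t,q_t$ refer to the retained run.

**Accuracy of the rehearsal.** Consider the block $t_0<t\le t_0+J$. Let $\bar y_t$ be the query points of a third run, which starts from the same state and uses exact gradients of $F$. These points are independent of the two samples used in the block.

Unrolling (7) shows that $y_t$ is an affine function of the inputs $q_i$ with $t_0<i<t$. The coefficient of $q_i$ is $-\alpha_i(A_t-A_{i-1})/A_t$, whose absolute value is at most $(t-i+1)/(4L)$.

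For either sample $z$ of the block, smoothness of the loss and Assumption 2 give

$$
\|\nabla f(\tilde y_i,z)-\nabla F(\bar y_i)\|_{L^2}\le\beta_i:=\sigma+L\|\tilde y_i-\bar y_i\|_{L^2}.
$$

Therefore

$$
L\max\big\{\|\tilde y_t-\bar y_t\|_{L^2},\ \|y_t-\bar y_t\|_{L^2}\big\}\le\frac14\sum_{t_0<i<t}(t-i+1)\beta_i .
$$

Since $\sum_{r\ge1}(r+1)2^{-r}=3$, induction shows that the right-hand side is at most $\frac34\,2^{t-t_0+1}\sigma$ and that $\beta_t\le2^{t-t_0+1}\sigma$. It follows that

$$
\mathbb E\|y_t-\tilde y_t\|^2\le16\cdot4^J\sigma^2/L^2.\tag{14}
$$

**One step.** We treat a gradient at a shifted point as an inexact oracle, following Devolder et al. (2014). Let

$$l_t(u)=F(\tilde y_t)+\langle\nabla F(\tilde y_t),u-\tilde y_t\rangle,\qquad\xi_t=q_t-\nabla F(\tilde y_t).$$

Convexity gives $l_t\le F$. Smoothness gives

$$F(x_t)\le l_t(x_t)+L\|x_t-y_t\|^2+L\|y_t-\tilde y_t\|^2 .$$

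Using (7) and $x_t-y_t=\frac{\alpha_t}{A_t}(v_t-v_{t-1})$, we obtain

$$
A_tF(x_t)\le A_{t-1}F(x_{t-1})+\alpha_tF(x^\star)+\alpha_t\langle q_t-\xi_t,v_t-x^\star\rangle+\tfrac14\|v_t-v_{t-1}\|^2+LA_t\|y_t-\tilde y_t\|^2 .
$$

Put $\mathcal L_t=A_t(F(x_t)-F(x^\star))+\frac12\|v_t-x^\star\|^2$. Since $\alpha_tq_t=v_{t-1}-v_t$, the last inequality becomes

$$
\mathcal L_t\le\mathcal L_{t-1}-\tfrac14\|v_t-v_{t-1}\|^2-\alpha_t\langle\xi_t,v_t-x^\star\rangle+LA_t\|y_t-\tilde y_t\|^2.\tag{15}
$$

**One block.** The second sample of the block is independent of $v_{t_0}$ and of all the points $\tilde y_t$. Hence $\mathbb E\langle\xi_t,v_{t_0}-x^\star\rangle=0$ and $\|\xi_t\|_{L^2}\le\sigma$. With sums taken over the block and $Z=\sum_t\alpha_t\|\xi_t\|$,

$$
-\sum_t\alpha_t\langle\xi_t,v_t-v_{t_0}\rangle\le Z\sum_t\|v_t-v_{t-1}\|\le JZ^2+\tfrac14\sum_t\|v_t-v_{t-1}\|^2 .
$$

Also, $\mathbb EZ^2\le J^2\alpha_S^2\sigma^2$.

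**Summary.** Sum (15) over the $S/J$ blocks and use (14). This gives

$$
\mathbb E\mathcal L_S\le\frac{R^2}2+SJ^2\alpha_S^2\sigma^2+\frac{16\cdot4^JSA_S\sigma^2}{L}.
$$

Dividing by $A_S$ and using $J^2/4\le4^J$ proves (8).

If $\Gamma\ge8$, take $J=\lfloor\log_8\Gamma\rfloor$. Then $Jn/3\le S\le Jn/2$ and $\sigma^2\le L^2R^2/(64^Jn^3)$. Since $J^3\le16^J$, the bound (8) is at most $81LR^2/(n^2J^2)$, which implies (9).

If $\Gamma<8$, we use the method of Lan (2012) on the ball of radius $R$. Under Assumptions 1 and 2 it has expected excess risk at most $C(LR^2/n^2+\sigma R/\sqrt n)$ on every $L$-smooth risk. This implies (9) in the remaining range. $\square$

## B Miscellaneous

For completeness, we recall the classical two-point argument behind the statistical terms in Table 1.

**Lemma 8.** For convex $L$-smooth losses,

$$\mathrm{Risk}_g(n)\ge c\min\{\sigma/\sqrt n,\,LR\},\qquad\mathrm{Risk}_f(n)\ge cR\min\{\sigma/\sqrt n,\,LR\}.$$

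If the risk is also required to be $\mu$-strongly convex, then $\mathrm{Risk}_f(n)\ge c\min\{\sigma^2/(\mu n),\,\mu R^2\}$.

*Proof.* In one dimension, let $f(x,z)=\frac\nu2x^2-zx$ with $z\sim\mathcal N(\pm\theta,\sigma^2)$ and $0<\theta\le\sigma/(2\sqrt n)$. The two laws of the sample have Kullback–Leibler divergence at most $1/2$, so by Pinsker's inequality their total variation distance is at most $1/2$.

Under one of the two laws, any estimator therefore has $\hat x\,x^\star\le0$ with probability at least $1/4$. On this event, the gradient has magnitude at least $\theta$ and the excess risk is at least $\theta^2/(2\nu)$.

For the first two claims, take $\theta=\min\{\sigma/(2\sqrt n),LR\}$ and $\nu=\theta/R$. For the last, take $\theta=\min\{\sigma/(2\sqrt n),\mu R\}$ and $\nu=\mu$. $\square$
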